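# THE CHANCE THAT A GREEDY HEURISTIC SOLVES SEMIRANDOM MAXIMUM SATISFIABILITY EXACTLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are derived on the probability that one run of a polynomial-time probabilistic greedy heuristic returns an exact optimum of weighted maximum satisfiability. The variables in each clause and the weights are chosen by an adversary, and the signs of the literals are independent and uniform. With high probability over the signs, an instance with $n$ variables and $m$ clauses of arbitrary lengths is solved with probability at least $2^{-n+\Omega(n/\log(2+m/n))}$. For arbitrary Boolean constraints on at most $k$ variables the bound is $2^{-n+\Omega(n/k)}$, whatever their number. Deterministic polynomial-space algorithms with the reciprocal running times follow. The best previous polynomial-space saving in this model was exponentially small in $k$. Both savings have the best possible order among heuristics that read a clause only when at most one of its variables is unset. If signs are instead flipped with a fixed probability below $\frac12$, the problem is as hard as the worst case with polynomially bounded weights.

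**Key words.** maximum satisfiability, probabilistic heuristics, semirandom instances, exact algorithms, polynomial space

**AMS(MOS) subject classifications.** 68Q25, 68W20

## 1. Introduction.

This paper asks how often a randomized greedy heuristic for maximum satisfiability (Msat) finds an optimal assignment. Random search succeeds with probability at least $2^{-n}$. If a heuristic succeeds with probability $2^{-(1-s)n}$, or an exact algorithm takes time $2^{(1-s)n}$ up to a polynomial factor, we call $s$ its *saving*. We bound the saving when the signs of the literals are random and nothing is assumed about the rest of the data.

Kohli and Krishnamurti [8] showed that a probabilistic greedy heuristic attains $\frac23$ of the optimum in expectation. They analyzed the deterministic greedy heuristic through the probability $p$ that a step agrees with the optimum, and took $p=\frac12$ for data in which a literal and its negation are equally likely. They also proposed running their heuristic many times and keeping the best solution. The optimum, however, is itself a function of the data, and so is correlated with what the heuristic sees. We measure this correlation and use it to bound the number of trials.

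For ordinary satisfiability such bounds are classical. The unit-clause heuristic of Paturi, Pudlák, and Zane [14] has saving $1/k$ on clauses of length $k$. Schuler [15] and Calabro, Impagliazzo, and Paturi [3] obtain saving $\Omega(1/\log(2+m/n))$ on $m$ clauses of any length. Larger savings are known for uniformly random formulas (Vyas and Williams [17], Lincoln and Yedidia [11]), and Paturi and Pudlák [13] study the success probability of polynomial-time algorithms in general. These arguments rely on every clause being satisfied. In Msat an optimum may violate a great many unit clauses.

In the worst case, Williams [18] obtained a constant saving for Msat with clauses of length two. Fischer [6], Alman et al. [2], and Chan et al. [4] recently did so for longer clauses of fixed length. These algorithms search graphs or hypergraphs of exponential size and, as far as we know, need exponential space. For clauses of arbitrary length, Alman, Chan, and Williams [1] give a saving of about $(m/n)^{-1/3}$. Subexponential time has been announced for bounded clause length and bounded $m/n$ (see Majdoddin [12]). None of these results gives a polynomial-time heuristic with the corresponding success probability.

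Constant savings in polynomial space are known for several classes of instances (Le Gall and Tamaki [10], Kutzkov [9]). The closest work is that of Swernofsky and Xu [16], who use the random-sign model studied here. They prove that a branch-and-bound algorithm has a saving of order $2^{-O(k)}$ for constraints on $k$ variables, and they expect a polynomial dependence on $k$ to be difficult to obtain. They ask about the worst case and, as an intermediate goal, about biased signs, as in the smoothed model of Feige [5].

Our main results, which hold with high probability over the random signs, are the following.

- A polynomial-time greedy heuristic has saving $\Omega(1/k)$ for all weighted Boolean constraints on $k$ variables (Theorem 1). If only the literals of $r$ variables have random signs, the saving is $\Omega(r/(kn))$.
- For weighted clauses of arbitrary lengths it has saving $\Omega(1/\log(2+m/n))$ (Theorem 2). With polynomially many clauses, this gives time $2^{n-\Omega(n/\log n)}$ and polynomial space. We know of no earlier bound of this form for Msat in this model.

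Thus random signs suffice to give weighted Msat the savings that [3] and [14] give satisfiability. We also show that these orders cannot be improved by heuristics of the same kind (Theorem 3), and that biased signs are not an intermediate case (Theorem 4). We do not settle the worst case, and our constants are very small.

Guessing most variables and setting the others from unit clauses is the idea of [14]. Using the cost of flipping a variable at the optimum is the idea of [16], where a union bound over all assignments supplies the probabilistic control. We replace that bound by a monotonicity argument: changing a sign so that a constraint becomes satisfied at an optimum leaves it optimal. Harris's inequality [7] then transfers one-sided estimates from a fixed assignment to the optimum without any loss.

Section 2 defines the model and proves this transfer principle. Section 3 describes the heuristic, bounds its success probability, and shows that the bounds have the right order. Section 4 treats biased signs.

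## 2. The Msat problem with random signs.

The variables $x_1,\dots,x_n$ take values in $\{-1,+1\}$. A *constraint* $C$ consists of a set of variables, called its scope, a Boolean predicate $P_C$ that can be evaluated in polynomial time, a sign $s_{Ci}\in\{-1,+1\}$ for each $i$ in the scope, and a rational weight $w_C>0$. Its value $C(x)\in\{0,1\}$ is $P_C$ applied to the literals $s_{Ci}x_i$. The problem is to maximize

$$f(x)=\sum_C w_C\,C(x).$$

Msat is the case in which every predicate is a disjunction.

The data are generated as follows. An adversary fixes the scopes, predicates and weights, a set $R$ of $r$ variables, and all signs $s_{Ci}$ with $i\notin R$. The signs $s_{Ci}$ with $i\in R$ are then drawn independently and uniformly. We say that such an instance has *random signs on $R$*. The heuristic is told $R$. Taking $R$ to be all the variables gives the model of [16], which contains the symmetric mechanism of [8, §3] after conditioning on the scopes.

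Let $x^*$ be the lexicographically largest optimal assignment, and let $x^{(i)}$ denote $x$ with variable $i$ flipped. For $i$ in the scope of $C$, define

$$d_{Ci}(x)=w_C\bigl(C(x)-C(x^{(i)})\bigr)\in\{-w_C,0,w_C\}.$$

Reversing $s_{Ci}$ exchanges $C(x)$ and $C(x^{(i)})$. It therefore negates $d_{Ci}(x)$ and preserves its magnitude.

*Example* 1. Consider the clauses $x_1\vee x_2$, $\bar x_1\vee x_3$, and $x_1\vee\bar x_3$, with weights 3, 2, and 5. At $x=(+1,-1,-1)$ the numbers $d_{C1}(x)$ are $3,-2,0$. Reversing the sign of $x_1$ in the second clause changes them to $3,2,0$. This raises $f(x)$ by 2, and it raises the value of no other assignment by more than 2.

Fix an integer $k\ge1$. A constraint is *narrow* if at most $k$ variables of its scope lie in $R$, and *wide* otherwise. For $i\in R$, let $N_i$ be the set of narrow constraints containing $i$, let $d_i(x)=(d_{Ci}(x))_{C\in N_i}$, and put

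$$D_i=\sum_{C\in N_i}d_{Ci}(x^*),\qquad \sigma_i^2=\sum_{C\in N_i}d_{Ci}(x^*)^2 .$$

Call $i$ *held* if $d_{Ci}(x^*)>0$ for some wide constraint $C$.

**LEMMA 1.** *If $i\in R$ is not held, then $D_i\ge0$. If in addition $\sigma_i=0$, then $x_i^*=+1$.*

*Proof.* The wide constraints contribute nonpositive terms to the loss from flipping $i$, so $0\le f(x^*)-f((x^*)^{(i)})\le D_i$. If $\sigma_i=0$, then $D_i=0$ and the flipped assignment is also optimal. The lexicographic choice of $x^*$ then gives $x_i^*=+1$. □

Given $T\subseteq R$ and $i\in T$, call $C\in N_i$ *visible to $i$* if $i$ is the only variable of $T$ in its scope. Let $V_i(T)$ be the set of these constraints. The sets $V_i(T)$, $i\in T$, are disjoint and do not depend on the signs.

A real function $\varphi_i$ of a vector $(d_C)_{C\in N_i}$ is *admissible for $T$* if, for every fixed choice of the magnitudes $|d_C|$:

1. it depends only on the signs of the nonzero entries with $C\in V_i(T)$;
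2. it is nondecreasing in each of these signs;
3. $E[e^{-\varphi_i}]\le1$ when these signs are independent and uniform.

The next lemma says that admissible functions have the same lower-tail bound at the optimum as at a fixed assignment.

**LEMMA 2.** *Let $(T,(\varphi_i)_{i\in T})$ be drawn from a finitely supported distribution that does not depend on the random signs, with each $\varphi_i$ admissible for $T$. For every $t>0$, except with probability $e^{-t}$ over the signs,*

$$E_{T,\varphi}\Bigl[\sum_{i\in T}\varphi_i(d_i(x^*))\Bigr]\ge -t .$$

*Proof.* First fix $T$, the functions $\varphi_i$, and an assignment $x$. Condition on all signs other than the $s_{Ci}$ with $i\in T$ and $C\in V_i(T)$. For $i\in T$, the only sign of a constraint $C\in N_i$ that can remain undetermined is $s_{Ci}$. Hence all magnitudes $|d_{Ci}(x)|$ with $i\in T$ are now determined. Condition also on the remaining signs $s_{Ci}$ for which $d_{Ci}(x)=0$, and denote all this information by $\mathcal G$.

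For each pair $(C,i)$ whose sign is still undetermined, let $\xi_C$ be the sign of $d_{Ci}(x)$. Given $\mathcal G$, the $\xi_C$ are independent and uniform, and they determine the instance. Moreover, $\xi_C=+1$ exactly when $x$ satisfies $C$.

Changing one $\xi_C$ from $-1$ to $+1$ increases $f(x)$ by $w_C$. It increases $f(y)$ by at most $w_C$ for any other $y$. No difference $f(x)-f(y)$ decreases, so the event $A_x=\{x^*=x\}$ is increasing in $\xi$.

On the other hand,

$$Z_x=\exp\Bigl(-\sum_{i\in T}\varphi_i(d_i(x))\Bigr)$$

is nonincreasing in $\xi$. Its factors depend on disjoint sets of the $\xi_C$, so $E[Z_x\mid\mathcal G]\le1$. Harris's inequality [7] states that a nondecreasing and a nonincreasing function of independent bits have nonpositive covariance. Therefore

$$E[Z_x\mathbf 1_{A_x}\mid\mathcal G]\le E[Z_x\mid\mathcal G]\,\Pr[A_x\mid\mathcal G]\le\Pr[A_x\mid\mathcal G].$$

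Take expectations and sum over $x$. Since the events $A_x$ partition the probability space, $E[Z_{x^*}]\le1$.

Now average over $(T,\varphi)$. If $S$ denotes the left side of the claimed inequality, Jensen's inequality gives $E[e^{-S}]\le1$. Markov's inequality completes the proof. □

## 3. The probabilistic greedy heuristic.

Set

$$\varepsilon=2^{-24},\qquad\beta=\tfrac1{52},$$

and let $1/\delta$ be the least power of two that is at least $k/\varepsilon$. Thus $\varepsilon/(2k)<\delta\le\varepsilon/k$.

The heuristic uses a random set $T\subseteq R$ that contains each variable with probability $\delta$, pairwise independently. To construct it, identify $R$ with a subset of the smallest binary field having at least $\max\{r,1/\delta\}$ elements. Draw $a$ and $b$ uniformly from the field, and put $i$ in $T$ if the first $\log_2(1/\delta)$ bits of $ai+b$ are zero. This distribution has support of size $O(r^2+k^2)$.

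*Initialization.* Draw $T$. Give each variable outside $T$ an independent uniform value.

*Greedy step.* For $i\in T$ and $C\in V_i(T)$, let $a_C$ be the value of $w_CC$ when $x_i=+1$ minus its value when $x_i=-1$. Compute

$$y_i=\sum_{C\in V_i(T)}a_C,\qquad \tau_i=\Bigl(\sum_{C\in V_i(T)}a_C^2\Bigr)^{1/2},$$

and set

$$v_i=\begin{cases}+1,&\text{if } y_i\ge\tau_i/2,\\ -1,&\text{if }\tau_i>0\text{ and }y_i\le-\tau_i/2,\\ 0,&\text{otherwise.}\end{cases}$$

Independently for each $i\in T$, choose $x_i=+1$ with probability $(1+\beta v_i)/2$, and $x_i=-1$ otherwise.

*Termination.* Return $x$.

For Msat, $y_i$ is the weight of the visible unit clauses asking for $x_i$ minus the weight of those asking for $\bar x_i$. The heuristic leans toward the greedy choice when this margin is significant. It leans toward $+1$ when $\tau_i=0$. All comparisons can be made after squaring, so it runs in polynomial time.

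Let $\pi_T(x)$ be the probability of returning $x$ given $T$. From now on, $y_i$, $\tau_i$ and $v_i$ denote the values obtained when the variables outside $T$ agree with $x^*$. Write

$$Y_i=x_i^*y_i=\sum_{C\in V_i(T)}d_{Ci}(x^*),\qquad\psi_i=x_i^*v_i .$$

Then

$$\pi_T(x^*)=2^{-n}\prod_{i\in T}(1+\beta\psi_i).\tag{1}$$

We shall show that the heuristic often leans the right way and seldom leans the wrong way. Throughout, put

$$t=\varepsilon\delta r/2,\qquad u_+=\max\{u,0\},\qquad u_-=\max\{-u,0\}.$$

Let $g_i$ be the indicator of $Y_i\ge\tau_i/2$.

**LEMMA 3.** *Except with probability $e^{-t}$ over the signs,*

$$E_T\Bigl[\sum_{i\in T}g_i\Bigr]\ge\frac{\delta r}{17}-t .$$

*Proof.* Consider a sum $Y$ of fixed magnitudes with independent uniform signs, and let $\tau^2$ be its variance. If $\tau>0$, then $E[Y^4]\le3\tau^4$, and the Paley–Zygmund inequality gives $\Pr[Y^2\ge\tau^2/4]\ge\frac3{16}$. By symmetry, $\Pr[Y\ge\tau/2]\ge\frac3{32}$. This last bound also holds when $\tau=0$. Since

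$$1-\tfrac3{32}(1-e^{-1})\le e^{-1/17},$$

the function $g_i-\frac1{17}$ of $d_i(x^*)$ is admissible for $T$. Apply Lemma 2 and use $E|T|=\delta r$. □

A wrong lean occurs when the constraints that the heuristic cannot see outweigh those it can. To control these hidden constraints, we bound the negative part of any small nonnegative combination of the $d_{Ci}(x^*)$. For $C\in N_i$, let

$$q_{Ci}=\Pr[C\in V_i(T)\mid i\in T].$$

Pairwise independence gives

$$q_{Ci}\ge1-(k-1)\delta\ge1-\varepsilon.\tag{2}$$

**LEMMA 4.** *Let $\lambda=(\lambda_{Ci})$ be a random array with entries in $[0,1]$, whose distribution is finitely supported and does not depend on the random signs. Suppose that $E[\lambda_{Ci}^2]\le\varepsilon$ for all $i\in R$ and $C\in N_i$. Put $X_i=\sum_{C\in N_i}\lambda_{Ci}d_{Ci}(x^*)$. Except with probability $e^{-t}$ over the signs,*

$$\sum_{i\in R:\ \sigma_i>0}\frac{E_\lambda[(X_i)_-]}{\sigma_i}\le4\sqrt\varepsilon\,r .$$

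*Proof.* Draw $T$ independently of $\lambda$. For $i\in T$ and a vector $(d_C)_{C\in N_i}$ of Euclidean norm $\sigma>0$, define

$$u_i=\frac1{\sigma^2}\sum_{C\in N_i}\lambda_{Ci}^2d_C^2,\qquad W_i=\frac1\sigma\sum_{C\in V_i(T)}\frac{\lambda_{Ci}d_C}{q_{Ci}},\qquad \varphi_i=\frac{u_i}2-\frac{((W_i)_-)^2}{16}.$$

For the zero vector, set all three to zero.

The first two conditions for admissibility are immediate. For the third, fix the magnitudes and give the visible entries independent uniform signs. By (2), $W_i$ has variance $v\le4u_i\le4$. If $G$ is a standard normal variable, then

$$E\bigl[e^{W_i^2/16}\bigr]=E\bigl[e^{GW_i/\sqrt8}\bigr]\le E\bigl[e^{vG^2/16}\bigr]=(1-v/8)^{-1/2}\le e^{v/8}\le e^{u_i/2}.$$

Hence $\varphi_i$ is admissible.

Now evaluate these quantities at $d_i(x^*)$. The number $u_i$ does not depend on $T$, and $E_\lambda[u_i]\le\varepsilon$ for every outcome of the signs. By Lemma 2, except with probability $e^{-t}$,

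$$E_{\lambda,T}\Bigl[\sum_{i\in T}((W_i)_-)^2\Bigr]\le16t+8\varepsilon\delta r=16\varepsilon\delta r.\tag{3}$$

For $\sigma_i>0$, the definition of $q_{Ci}$ gives $E_T[W_i\mid i\in T]=X_i/\sigma_i$. Since $u\mapsto(u_-)^2$ is convex, the left side of (3) is at least

$$\delta\sum_{i:\ \sigma_i>0}\frac{E_\lambda[((X_i)_-)^2]}{\sigma_i^2}.$$

Cancel $\delta$ and apply the Cauchy–Schwarz inequality. □

Call $i\in T$ *bad* if it is held, or if $\sigma_i>0$ and at least one of

$$\tau_i^2<\sigma_i^2/2,\qquad Y_i\le-\sigma_i/3$$

holds. Let $b_i$ be the indicator that $i$ is bad, and let $h$ be the number of held variables.

**LEMMA 5.** *Except with probability $e^{-t}$ over the signs,*

$$E_T\Bigl[\sum_{i\in T}b_i\Bigr]\le\delta\bigl(h+3\varepsilon r+24\sqrt\varepsilon\,r\bigr).$$

*Proof.* Define $\lambda$ by tossing a fair coin.

- On heads, draw for each $i\in R$ a set $T_i$ from the distribution of $T$ conditioned on $i\in T$. Let $\lambda_{Ci}$ be the indicator of $C\notin V_i(T_i)$.
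- On tails, let $\lambda_{Ci}=\varepsilon-(1-q_{Ci})$.

By (2), this array satisfies the hypotheses of Lemma 4. Fix signs for which the conclusion of that lemma holds.

Consider $i\in R$ that is not held and has $\sigma_i>0$, and condition on $i\in T$. By (2), $E[\sigma_i^2-\tau_i^2]\le\varepsilon\sigma_i^2$. Markov's inequality gives

$$\Pr[\tau_i^2<\sigma_i^2/2]\le2\varepsilon.\tag{4}$$

Next let $O_i=D_i-Y_i$ be the contribution of the hidden constraints, and put

$$Z_i=\sum_{C\in N_i}\bigl(\varepsilon-(1-q_{Ci})\bigr)d_{Ci}(x^*).$$

Then $E[O_i]=\varepsilon D_i-Z_i$. Also, $X_i$ is distributed as $O_i$ on heads and equals $Z_i$ on tails. Consequently,

$$E[(O_i)_+]=E[O_i]+E[(O_i)_-]\le\varepsilon D_i+(Z_i)_-+E[(O_i)_-]=\varepsilon D_i+2E_\lambda[(X_i)_-].$$

The event $Y_i\le-\sigma_i/3$ is the event $O_i\ge D_i+\sigma_i/3$. Since $D_i\ge0$ by Lemma 1, Markov's inequality gives

$$\Pr[Y_i\le-\sigma_i/3]\le\frac{\varepsilon D_i+2E_\lambda[(X_i)_-]}{D_i+\sigma_i/3}\le\varepsilon+\frac{6E_\lambda[(X_i)_-]}{\sigma_i}.\tag{5}$$

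Add (4) and (5), multiply by $\Pr[i\in T]=\delta$, and sum over $i$ using Lemma 4. The held variables contribute a further $\delta h$. □

**LEMMA 6.** *Outside an event of probability at most $2\exp(-2^{-50}r/k)$ over the signs, either $h>r/256$ or*

$$E_T[\log_2\pi_T(x^*)]\ge-n+2^{-36}r/k .$$

*Proof.* We first check that

$$\psi_i\ge g_i-2b_i\quad\text{for all }i\in T.\tag{6}$$

If $i$ is bad, the right side is at most $-1$. Suppose that $i$ is not bad.

- If $\sigma_i=0$, then $\tau_i=0$ and $v_i=+1$. Lemma 1 gives $x_i^*=+1$, so $\psi_i=1$.
- If $\sigma_i>0$, then $\tau_i\ge\sigma_i/\sqrt2>0$ and $Y_i>-\sigma_i/3>-\tau_i/2$. Thus $\psi_i\ge0$, and $\psi_i=1$ whenever $g_i=1$.

This proves (6).

The conclusions of Lemmas 3 and 5 both hold except with probability $2e^{-t}$, and $t>2^{-50}r/k$. Assume that they hold and that $h\le r/256$. Since $\frac1{256}+3\varepsilon+24\sqrt\varepsilon<\frac1{100}$, inequality (6) yields

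$$E_T\Bigl[\sum_{i\in T}\psi_i\Bigr]\ge\delta r\Bigl(\frac1{17}-\frac\varepsilon2-\frac2{100}\Bigr)\ge\frac{\delta r}{26}.$$

Use (1) and the bound $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$. We obtain

$$E_T\bigl[\ln\bigl(2^n\pi_T(x^*)\bigr)\bigr]\ge\delta r\Bigl(\frac\beta{26}-\beta^2\Bigr)=\frac{\delta r}{2704}.$$

Finally, $2704\ln2<2^{11}$ and $\delta>2^{-25}/k$. □

We can now state the bounds on the success probability. Let $c=2^{-61}$; no attempt has been made to optimize it.

**THEOREM 1.** *Consider weighted Boolean constraints on $n$ variables, with random signs on a set $R$ of $r$ variables. Suppose that every scope contains at most $k$ variables of $R$. With probability at least $1-2e^{-cr/k}$ over the signs, one run of the heuristic returns an optimal assignment with probability at least*

$$2^{-n+cr/k}.$$

*Proof.* There are no wide constraints, so $h=0$. By Jensen's inequality, the probability $E_T[\pi_T(x^*)]$ of returning $x^*$ is at least $2^{E_T[\log_2\pi_T(x^*)]}$. Apply Lemma 6. □

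The bound does not depend on the number of constraints, their weights, or their predicates. For clauses, the restriction on length can also be removed.

**THEOREM 2.** *Consider Msat with $n$ variables and $m$ weighted clauses of arbitrary lengths, with random signs on all variables. Put $L=\log_2(2+m/n)$, and run the heuristic with $k=\lceil2L\rceil+1538$. With probability at least $1-3e^{-cn/L}$ over the signs, one run returns an optimal assignment with probability at least*

$$2^{-n+cn/L}.$$

*Proof.* For a clause $C$, we have $d_{Ci}(x)>0$ exactly when the literal of $i$ is its only true literal at $x$. Let $H(x)$ be the number of wide clauses with exactly one true literal at $x$. Then $h\le H(x^*)$.

Fix $x$. A clause of length $\ell>k$ is counted in $H(x)$ with probability

$$\ell2^{-\ell}\le2^{-\ell/2}\le2^{-769}n/m,$$

independently of the other clauses. Therefore

$$E\bigl[2^{768H(x)}\bigr]\le\Bigl(1+\frac n{2m}\Bigr)^m\le e^{n/2},$$

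and $\Pr[H(x)>n/256]\le e^{n/2}2^{-3n}\le2^{-2n}$. Summing over $x$ shows that $h\le n/256$ except with probability $2^{-n}$. Since $k<2^{11}L$, Lemma 6 and Jensen's inequality give the result. □

If the success probability is at least $\theta$, then the best of $\lceil n/\theta\rceil$ trials is optimal with probability at least $1-e^{-n}$. The trials can also be replaced by a deterministic search.

**COROLLARY 1.** *In the setting of Theorem 1, a deterministic polynomial-space algorithm runs in time $2^{n-cr/k}$ times a polynomial in the input size. It returns an optimum with probability at least $1-2e^{-cr/k}$ over the signs. In the setting of Theorem 2, the corresponding bounds are $2^{n-cn/L}$ and $1-3e^{-cn/L}$.*

*Proof.* Let $g$ be the integer part of $cr/k$ or of $cn/L$, respectively. The preceding proofs show that, with the stated probability, some $T$ in the support has $\pi_T(x^*)\ge2^{g-n}$. By (1), this set has $|T|\ge g$.

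Go through the polynomially many sets $T$ in the support with $|T|\ge g$. For each of the at most $2^{n-g}$ assignments outside $T$, compute the $v_i$ and list all completions $x$ with $\pi_T(x)\ge2^{g-n}$. The probability $\pi_T$ is a product, so the largest probability of any completion of a partial assignment is easy to compute. Depth-first search therefore lists these completions with polynomial delay and in polynomial space. At most $2^{n-g}$ assignments are listed for each $T$, since their probabilities sum to at most 1. Return the best assignment listed, or an arbitrary one if none is listed. □

We next show that the savings have the right order for heuristics of this kind. Call a heuristic *myopic* if it sets the variables irrevocably, one at a time, and reads the signs of a constraint only when at most one variable of that constraint is unset. It may know all scopes and weights, choose its order adaptively, and use unlimited computation. Our heuristic is myopic. The heuristic of [8], which also counts occurrences in longer clauses, is not.

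**THEOREM 3.** *Let $k\ge2$ divide $n$. There are scopes and weights for $m=2^kn$ clauses of length $k$ with the following property. When all signs are random, every myopic heuristic finds an optimum with probability at most $2^{-n+3n/k}$, except with probability $2^{-n/k}$ over the signs.*

*Proof.* Divide the variables into $n/k$ blocks of size $k$. On each block place $M=k2^k$ clauses, with weights $1,2,4,\dots,2^{M-1}$. Each clause forbids one uniformly random assignment of its block.

Two distinct forbidden assignments lose different total weights. Hence the optimum of a block is unique unless some assignment is forbidden by no clause, in which case the optima are the unforbidden assignments. The expected number of optima of a block is thus at most

$$1+2^k(1-2^{-k})^M\le1+2^ke^{-k}\le2 .$$

By symmetry, any fixed assignment of the block is optimal with probability at most $2^{1-k}$.

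Say that a block is *opened* once $k-1$ of its variables have been set. These $k-1$ values are chosen before any sign in the block is read. Condition on the heuristic's random choices and on all signs of the blocks opened earlier. The values then extend to an optimum of the block with probability at most $2^{2-k}$.

Multiplying over the blocks in the order in which they are opened, the expected success probability is at most $2^{-n+2n/k}$. Markov's inequality finishes the proof. □

In this example $\log_2(2+m/n)=\Theta(k)$, so it matches the order of both Theorem 1 and Theorem 2.

## 4. Biased signs.

Suppose instead that the adversary chooses all signs, and each is then reversed independently with a fixed probability $\eta<\frac12$. This is the model proposed in [16] as a step toward the worst case. When clauses may be repeated, the adversary can cancel such noise.

**THEOREM 4.** *Fix $k$ and a rational $\eta\in(0,\frac12)$. Let $f$ be an Msat instance with $n\ge2$ variables, clauses of length at most $k$, and integer weights of total $W$. In time polynomial in $n$ and $W$, one can construct a weighted instance on the same variables, with clauses of length at most $k$, having the following property. After each sign is reversed independently with probability $\eta$, every optimum of the resulting instance is an optimum of $f$, with probability at least $1-2^{-n}$.*

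*Proof.* Write $f=\sum_{|S|\le k}\hat f(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$, and put $\rho=1-2\eta$. For each nonempty $S$ with $\hat f(S)\ne0$, let $e_S$ be the sign of $\hat f(S)$. Take the $2^{|S|-1}$ clauses on $S$ that forbid the assignments with $\chi_S=-e_S$. Their sum is a constant plus $e_S\chi_S/2$. After the signs are perturbed, its expectation is a constant plus $e_S\rho^{|S|}\chi_S/2$.

Give each of these clauses weight $2|\hat f(S)|/\rho^{|S|}$. Altogether there are at most $m_0=(2n)^k$ clauses, each of weight at most $w=2W/\rho^k$. Repeat every clause $M=\lceil4nm_0w^2\rceil$ times, and let $F$ be the objective after the perturbation. Then $E[F(x)]=Mf(x)+K$ for a constant $K$.

The clauses are perturbed independently, so Hoeffding's inequality gives, for each $x$,

$$\Pr\bigl[|F(x)-Mf(x)-K|\ge M/2\bigr]\le2\exp\Bigl(-\frac M{2m_0w^2}\Bigr)\le2e^{-2n}.$$

Except with probability $2^{n+1}e^{-2n}\le2^{-n}$, the deviation is below $M/2$ for all $x$. As $f$ is integer valued, $f(x)>f(y)$ then implies $F(x)>F(y)$. □

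A polynomial-space algorithm with a constant saving under biased signs would therefore give a randomized one, with the same saving, for every instance with the same bound on clause length and polynomially bounded weights.

## 5. Conclusion.

Random signs alone make the greedy choice informative about the optimum. The advantage is a constant at a fraction $\Omega(1/k)$ of the steps, whatever the scopes and weights, and this is enough to give weighted Msat the savings long known for satisfiability. The proof needs no description of the optimum. It uses only that the optimum cannot be improved by a flip and that it survives any change of sign made in its favor.

Two questions remain. The first is whether a heuristic that is not myopic can achieve a saving of larger order than $1/k$ for all scopes and weights, as is possible for uniformly random satisfiability [11], [17]. The second is whether a constant saving in polynomial space is possible for every fixed $k$ in the worst case. By Theorem 4, extending our bounds to any fixed bias in the signs would answer the second question for polynomially bounded weights.
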